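# Deep Convolutional Networks with Many Channels are Gaussian Processes Uniformly over Logarithmically Many Adaptive Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Novak et al. proved that a deep convolutional neural network (CNN) with a Gaussian prior converges in distribution to a Gaussian process (GP) as its channel count $n$ grows. Later work obtained total variation bounds of order $1/n$ for fully connected networks. Those bounds concern a fixed input set, and their constants depend on the smallest eigenvalue of the kernel. We remove this dependence. For CNNs with biases and a class of nonlinearities containing erf, tanh, GELU, softplus and SiLU, the total variation distance on any $m$ inputs from a given ball is at most $C^m/n$. This holds even if each input is chosen after seeing the exact outputs at the previous ones. The resulting range $m\le c\log n$ is optimal up to the constant, at every depth for tanh, softplus and SiLU, and with one hidden layer for the whole class.

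For piecewise smooth nonlinearities and a vectorized readout we find the exact number of inputs on which convergence is uniform. For ReLU it is two. On a fixed input set, in contrast, smoothness plays no role: Gaussian square integrability is necessary and sufficient for the GP limit, and a Gaussian fourth moment is necessary and sufficient for the rate $1/n$.

## 1 Introduction

The GP limit replaces the prior of a wide neural network by one under which Bayesian inference is linear algebra. Novak et al. (2019) established this limit for deep CNNs. They assume that the nonlinearity $\phi$ is absolutely continuous with exponentially bounded derivative. They conclude that the outputs on a fixed finite input set converge in distribution as all channel counts tend to infinity.

Inference inverts the kernel matrix, so it is sensitive to directions in which the prior variance is tiny. Such directions appear whenever inputs or image patches are close to each other. In active learning and Bayesian optimization the inputs also depend on earlier outputs. One would therefore like an approximation in total variation, which sees all directions equally, with a constant that does not depend on the inputs or on how they were chosen.

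Our contributions are the following.

1. For a class of analytic nonlinearities, we bound the distance between a CNN and its GP by $C^m\sum_l 1/n^l$, uniformly over $m$ adaptively chosen inputs in a ball. We also show that $O(\log n)$ inputs can separate the two models (Theorem 1).
2. For CNNs with a vectorized readout, we show that $s$ derivatives of $\phi$ give uniform convergence on $s+1$ inputs. If $\phi^{(s)}$ jumps, the worst-case distance on $s+2$ inputs equals $1$ at every width (Theorem 2).
3. For fixed inputs, we replace the hypothesis of Novak et al. by a necessary and sufficient one and strengthen their conclusion to total variation. We also characterize the nonlinearities that give the rate $1/n$. Singular kernels are allowed (Theorem 3).

The main new tool is an inequality between the $L^4$ and $L^2$ norms of a linear combination of $N$ neurons. Its constant is $C^N$, however close the neurons are to each other (Theorem A.1).

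Throughout, the depth is fixed and the parameters are Gaussian.

### 1.1 Related work

The GP limit is due to Neal (1996) for one hidden layer, to Lee et al. (2018) and Matthews et al. (2018) for deep fully connected networks, and to Novak et al. (2019) and Garriga-Alonso et al. (2019) for CNNs. Yang (2019) proved weak convergence for general architectures and measurable nonlinearities bounded by $\exp(C|t|^{2-\epsilon}+C)$. Long and Sedghi (2019) proved convergence of the variance at one input for locally bounded nonlinearities of growth $\exp(o(t^2))$, and gave examples of failure outside this class. Bassetti, De Palma and Ladelli (2026) treat CNNs with general receptive fields. Hanin (2021), Celli (2026) and Bassetti and De Palma (2026) allow non-Gaussian weights, a direction we do not pursue.

For Lipschitz nonlinearities, Wasserstein bounds of order $n^{-1/2}$ were proved by Basteri and Trevisan (2024) and extended to tensor programs by Agazzi et al. (2026). They need no invertibility, but they measure absolute error and so do not control directions of very small variance. The order $1/n$ was obtained by Favaro et al. (2025) for one input, and by Trevisan (2023) in Wasserstein distance for nondegenerate kernels.

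The closest result is Theorem 5 of Celli and Peccati (2025). It gives total variation distance $O(1/n)$ for fully connected networks with comparable widths, at fixed inputs where all limiting kernels are invertible. The constant depends on the smallest eigenvalue of the kernel. Theorem 1 removes all dependence on the inputs and makes the dependence on their number explicit. Theorem 2 shows that for ReLU no such removal is possible.

Several ideas below come from earlier work. The layerwise conditioning is that of Novak et al. Obtaining $1/n$ by treating the bias and the variance of the random kernel separately is the approach of the three papers just cited for that rate. The fact that a finite network inherits the linear relations of its limit appears in Yang's rank stability argument. Our passage to adaptive inputs adapts the H-coefficient technique of Patarin (2008).

## 2 Many-channel CNNs are uniformly close to Gaussian processes

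### 2.1 Preliminaries

**General setup.** We use the model of Novak et al. An input $x\in\mathbb R^{n^0\times d}$ has $n^0$ channels and $d$ pixels, and padding is circular. There are $L\ge1$ hidden layers with $n^1,\dots,n^L$ channels, and $\phi:\mathbb R\to\mathbb R$ is Borel. Activations and pre-activations are defined by

$$y^0=x,\qquad z^l_{i,\alpha}=\sum_{j=1}^{n^l}\sum_{|\beta|\le k_0}\omega^l_{ij,\beta}\,y^l_{j,\alpha+\beta}+b^l_i,\qquad y^{l+1}=\phi(z^l).$$

The parameters are independent, with $\omega^l_{ij,\beta}\sim\mathcal N(0,v_\beta\sigma_\omega^2/n^l)$ and $b^l_i\sim\mathcal N(0,\sigma_b^2)$. Here $\sigma_\omega>0$, $v_\beta\ge0$ and $\sum_\beta v_\beta=1$. Fully connected networks are the case $d=1$. We write

$$\varepsilon_n=\sum_{l=1}^L\frac1{n^l}.$$

**Activation covariance.** For a list $\mathcal X$ of $m$ inputs, regard $y^l_i$ and $z^l_i$ as vectors in $\mathbb R^{md}$ and set $K^l=\frac1{n^l}\sum_i y^l_i(y^l_i)^T$. Let $[K]_{\alpha,\alpha'}$ be the $m\times m$ block of $K$ at a pair of pixels. Define

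$$[\mathcal A(K)]_{\alpha,\alpha'}=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_\omega^2\sum_\beta v_\beta[K]_{\alpha+\beta,\alpha'+\beta},\qquad \mathcal C(\Sigma)=\mathbb E_{z\sim\mathcal N(0,\Sigma)}\,\phi(z)\phi(z)^T.$$

Given the earlier layers, the $z^l_i$ are i.i.d. $\mathcal N(0,\mathcal A(K^l))$. The limiting kernels are $K^l_\infty=(\mathcal C\circ\mathcal A)^l(K^0)$ and $\Sigma^l=\mathcal A(K^l_\infty)$.

**Readouts.** The output $f(x)\in\mathbb R^{d_f}$ has a fixed number of channels. It is the feature map $z^L(x)$, or a Gaussian dense layer applied to $y^L(x)$ after global average pooling or after vectorization. Given the hidden layers, $f(\mathcal X)$ is centered Gaussian with covariance $\hat\Gamma=\mathcal R(K^L)\otimes I$. In the three cases $\mathcal R(K)$ equals

$$\mathcal A(K),\qquad \sigma_b^2\mathbf 1\mathbf 1^T+\frac{\sigma_\omega^2}{d^2}\sum_{\alpha,\alpha'}[K]_{\alpha,\alpha'},\qquad \sigma_b^2\mathbf 1\mathbf 1^T+\frac{\sigma_\omega^2}{d}\sum_{\alpha}[K]_{\alpha,\alpha}.$$

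The limit $f_\infty$ is the centered GP with covariance $\Gamma=\mathcal R(K^L_\infty)\otimes I$. We set $N=m$ for vectorization and $N=md$ for the other two readouts.

**Distances.** Fix a ball $\mathbb B=\{|x|\le R\}$ with $R>0$. Let

$$\mathrm{TV}(\mathcal X)=d_{\rm TV}\big(f(\mathcal X),f_\infty(\mathcal X)\big)\in[0,1],\qquad D_m=\sup_{\mathcal X\in\mathbb B^m}\mathrm{TV}(\mathcal X).$$

A *design* is a sequence of Borel maps $\pi_j:\mathbb R^{(j-1)d_f}\to\mathbb B$ for $1\le j\le m$. Run on a function $f$, it queries $x_j=\pi_j(f(x_1),\dots,f(x_{j-1}))$ and produces the *transcript* $(f(x_1),\dots,f(x_m))$. Let $D^{\rm ad}_m\ge D_m$ be the supremum over designs of the total variation distance between the transcripts of $f$ and $f_\infty$. Whenever we use $D_m^{\rm ad}$ with $m\ge2$, the GP has a continuous version (§A.3), and we take that version.

**Classes of nonlinearities.** Let $\mathcal L^p$ be the set of Borel $\phi$ with $\mathbb E_{z\sim\mathcal N(0,q)}|\phi(z)|^p<\infty$ for every $q>0$.

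For an integer $s\ge1$, call $\phi$ *$s$-regular* if $\phi\in C^{s-1}$, $\phi^{(s-1)}$ is locally absolutely continuous, and $|\phi^{(s)}(t)|\le Ce^{C|t|}$ a.e. For $s=0$ only the last condition is imposed. The hypothesis of Novak et al. is $1$-regularity.

For $p\in\{1,2\}$, let $\mathcal S_p$ be the set of $\phi$ with the following two properties.

- **(S1)** For some $\delta\in(0,\frac12]$, the derivative $\phi'$ extends to a bounded holomorphic function on $\Omega=\{\zeta:|\operatorname{Im}\zeta|<\delta(1+|\operatorname{Re}\zeta|)\}$.
- **(S2)** $|\widehat{\phi''}(\xi)|\ge e^{-C|\xi|^p}$ for almost all sufficiently large $|\xi|$.

Here $\hat h(\xi)=\int h(t)e^{-\mathrm i\xi t}dt$. Property (S1) gives $\phi''\in L^2(\mathbb R)$, so the transform exists. Clearly $\mathcal S_1\subset\mathcal S_2$. Each function below satisfies (S1) with $\delta=\frac12$.

| $\phi$ | modulus of $\widehat{\phi''}(\xi)$ for $\xi>0$ | class |
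|---|---|---|
| tanh | $\pi\xi^2/\sinh(\pi\xi/2)$ | $\mathcal S_1$ |
| softplus | $\pi\xi/\sinh(\pi\xi)$ | $\mathcal S_1$ |
| SiLU | $\pi^2\xi^2\cosh(\pi\xi)/\sinh^2(\pi\xi)$ | $\mathcal S_1$ |
| erf | $2\xi e^{-\xi^2/4}$ | $\mathcal S_2$ |
| GELU | $(1+\xi^2)e^{-\xi^2/2}$ | $\mathcal S_2$ |

### 2.2 A correspondence that does not depend on the inputs

We outline the argument in three steps and then state the results. Complete proofs are in Appendix A.

#### 2.2.1 Relative kernel errors are governed by one moment ratio

We measure the error in a kernel relative to the kernel itself, in the order of positive semi-definite (PSD) matrices. The map $\mathcal A$ does not increase this error. A small relative change in a covariance changes the Gaussian density smoothly, so $\mathcal C$ can be expanded without differentiating $\phi$. The nonlinearity then enters only through

$$\kappa(\Sigma)=\sup_{a}\frac{\|a^T\phi(2z)\|_4}{\|a^T\phi(z)\|_2},\qquad z\sim\mathcal N(0,\Sigma),\tag{1}$$

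where $0/0=0$.

#### 2.2.2 The moment ratio stays bounded when inputs collide

When inputs are close, the terms of $a^T\phi(z)$ can cancel to high order. Write $z_j=b+u_j$, where $b$ is the shared bias. Newton interpolation expresses the cancellation through the power sums $\sum_ja_ju_j^k$ with $k<N$. We show that the denominator of (1) controls these sums, which gives a bound independent of $\Sigma$. For $\phi\in\mathcal S_2$, a Fourier transform in $b$ turns $a^T\phi(z)$ into an exponential sum with $N$ terms. The Turán–Nazarov inequality then gives $\kappa\le C^N$.

#### 2.2.3 A pointwise density bound survives adaptive choice of the inputs

The first two steps bound the density of $f(\mathcal X)$ from below by that of $f_\infty(\mathcal X)$. The relative deficit is controlled by the squared norm of the whitened output. Under the GP this squared norm has mean at most $md_f$, whatever design is used.

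#### 2.2.4 Results

Constants may depend on $\phi$, $R$, the prior variances and the architecture. They never depend on $n^1,\dots,n^L$ or $m$, and they depend on $\mathcal X$ only where indicated.

**Theorem 1 (analytic nonlinearities).** *Let $\sigma_b>0$ and $\phi\in\mathcal S_2$.*

*(i) There is a constant $C$ such that, for all $m$ and all channel counts,*
$$D_m\le D_m^{\rm ad}\le C^m\sum_{l=1}^L\frac1{n^l}.$$

*(ii) Let $n^0\ge2$ and $n^1=\dots=n^L=n$. Suppose that $L=1$ or $\phi\in\mathcal S_1$. There is a constant $C'$ such that $D_m\to1$ as $n\to\infty$ whenever $m\ge C'\log n$.*

**Theorem 2 (finite smoothness).** *Let $\sigma_b>0$ and let $s\ge0$ be an integer.*

*(i) If $\phi$ is $s$-regular and $N\le s+1$, then $D_m^{\rm ad}\le C_s\varepsilon_n$.*

*(ii) Let $n^0\ge2$. Suppose that $\phi\in\mathcal L^2$ is $C^{s+1}$ outside a finite set and is not a.e. equal to a $C^s$ function. Then $D_{s+2}=1$ for all channel counts.*

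**Theorem 3 (fixed inputs).** *Let $\sigma_b\ge0$. Limits are taken as $\min_l n^l\to\infty$.*

*(i) If $\phi\in\mathcal L^2$, then $\mathrm{TV}(\mathcal X)\to0$ for every finite $\mathcal X$. If $\phi\notin\mathcal L^2$ and $L=1$, there is an input at which the outputs are not tight.*

*(ii) If $\phi\in\mathcal L^4$, then $\mathrm{TV}(\mathcal X)\le C_{\mathcal X}\varepsilon_n$ for every finite $\mathcal X$. If $\phi\in\mathcal L^2\setminus\mathcal L^4$ and $L=1$, there is an input $x$ with $n^1\,\mathrm{TV}(x)\to\infty$.*

*(iii) If $\sigma_b>0$, $\phi\in\mathcal L^2$ and $\phi^2$ is not a.e. constant, then $\liminf n^L\,\mathrm{TV}(0)>0$.*

Theorem 3(iii) shows that for equal widths the power of $n$ in the upper bounds is optimal.

## 3 Discussion

### 3.1 Smoothness is irrelevant for the limit but matters for its uniformity

Every $\phi\in\mathcal L^4$, continuous or not, has the rate $1/n$ at fixed inputs. Nonlinearities differ once the inputs are allowed to vary. For vectorized CNNs and fully connected networks with biases and $n^0\ge2$, the largest number of inputs on which convergence is uniform is as follows.

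| sign | ReLU | ELU ($C^1$ version) | $\mathrm{ReLU}^s$ | tanh, softplus, SiLU |
|---|---|---|---|---|
| $1$ | $2$ | $3$ | $s+1$ | of order $\log n$ |

### 3.2 Posterior approximation needs no lower bound on the noise

Let $\mathcal X\in\mathbb B^m$ contain the training and test inputs, and draw labels from $f(\mathcal X)$ through any likelihood, possibly noiseless. The joint laws of labels and outputs under the two priors are within $D_m$ of each other. Hence the total variation distance between the two posteriors of $f(\mathcal X)$ is at most $2D_m$ on average over labels drawn from either model. Under Theorem 1(i), this bound involves neither the noise level nor the conditioning of the kernel.

## 4 Conclusion

We have found the exact class of nonlinearities for which the theorem of Novak et al. holds. For the standard smooth nonlinearities we have shown that it holds at the optimal rate $1/n$, uniformly over adaptively chosen inputs.

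Some questions remain open. We do not prove Theorem 1(ii) for erf or GELU when $L\ge2$, and we do not identify the constant in front of $\log n$. For pooling and feature map readouts, the two parts of Theorem 2 leave a gap of a factor $d$. The uniform results also use $\sigma_b>0$.

# Appendix

## A Uniform equivalence between random CNNs and GPs

### A.1 Setup

**Constants.** The positive constants $c$ and $C$ may change from line to line. They do not depend on $N$, on the inputs, or on summation indices and orders of differentiation. Polynomial factors in $N$ are absorbed into $C^N$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a matrix, $\|\cdot\|$ is the operator norm.

**Relative norm.** For $K$ PSD and $D$ symmetric, let

$$\|D\|_K=\inf\{t\ge0:-tK\preceq D\preceq tK\}\in[0,\infty].$$

Write $K=MM^T$ with $M$ injective. Then $\|D\|_K$ is finite exactly when $D$ vanishes on $\ker K$. In that case $D=M\Delta M^T$ for a symmetric $\Delta$, and $\|D\|_K=\|\Delta\|$.

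**Closeness.** A random PSD matrix $\hat K$ is *$\epsilon$-close* to a deterministic $K$ if there is an event $\mathcal E$ with

$$\mathbb P(\mathcal E^c)\le\epsilon,\qquad \mathbb E\big[1_{\mathcal E}\|\hat K-K\|_K^2\big]\le\epsilon,\qquad \big\|\mathbb E[1_{\mathcal E}(\hat K-K)]\big\|_K\le\epsilon.\tag{2}$$

If we intersect $\mathcal E$ with $\{\|\hat K-K\|_K\le\frac12\}$, then (2) still holds with $5\epsilon$, by the second moment bound. We call this *truncating* the event.

**Admissible covariances.** Suppose that $\sigma_b>0$ and $\phi\in\mathcal L^2$. The map $q\mapsto\mathbb E_{\mathcal N(0,q)}\phi^2$ is bounded on compact subsets of $(0,\infty)$. By induction there is a $Q\ge1$ that bounds the diagonals of $\Sigma^0,\dots,\Sigma^L$ for all inputs in $\mathbb B$. Call $\Sigma$ *admissible* if $\Sigma\succeq\sigma_b^2\mathbf 1\mathbf 1^T$ and its diagonal entries are at most $Q$. For inputs in $\mathbb B$, each $\Sigma^l$ and each block $[\Sigma^l]_{\alpha,\alpha}$ is admissible.

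### A.2 Preliminary

We use five classical facts.

**(F1) Hypercontractivity** (Janson, 1997). A polynomial $P$ of degree at most $k$ in jointly Gaussian variables satisfies $\|P\|_p\le(p-1)^{k/2}\|P\|_2$ for $p\ge2$.

**(F2) Turán–Nazarov inequality** (Nazarov, 1994). Let $S(t)=\sum_{j=1}^Nc_je^{\mathrm i\nu_jt}$ with $c_j\in\mathbb C$ and $\nu_j\in\mathbb R$. For an interval $I$ and a set $J\subset I$ of positive measure, $\sup_I|S|\le(C|I|/|J|)^{N-1}\sup_J|S|$, where $C$ is absolute. On at least half of $J$, the function $|S|^2$ is at most twice its average. Applying the inequality to that part of $J$ gives

$$\sup_I|S|^2\le\Big(\frac{C|I|}{|J|}\Big)^{2N}\frac1{|J|}\int_J|S|^2.$$

**(F3) Two-constants theorem** (Ransford, 1995, applied to $\log\|H\|$ on a slit disc). There is an absolute $\vartheta\in(0,1)$ with the following property. Let $H$ be holomorphic near $\{|\tau|\le\tau_0\}$, with values in a Hilbert space. If $\|H\|\le M_1$ on this disc and $\|H\|\le M_2$ on $[\tau_0/2,\tau_0]$, then $\|H\|\le M_1^{1-\vartheta}M_2^{\vartheta}$ on $\{|\tau|=\tau_0/4\}$.

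**(F4) Interpolation inequality** (Adams and Fournier, 2003). For an interval $I$ with $|I|\ge1$ and for $0<\eta\le1$,

$$\|h''\|_{L^2(I)}\le C\big(\eta\|h'''\|_{L^2(I)}+\eta^{-2}\|h\|_{L^2(I)}\big),$$

where $C$ is absolute. This is the inequality on the unit interval, rescaled and summed over subintervals of length between $\eta/2$ and $\eta$.

**(F5) Hermite–Genocchi formula** (de Boor, 2005). The divided difference $h[u_1,\dots,u_{j+1}]$ is the average of $h^{(j)}(\sum_i\lambda_iu_i)/j!$ over the simplex $\{\lambda_i\ge0,\ \sum_i\lambda_i=1\}$. This holds for $h\in C^j$. For distinct nodes it extends, by mollification, to $h\in C^{j-1}$ with $h^{(j-1)}$ locally absolutely continuous.

### A.3 Upper bounds

The upper bounds follow from three theorems, one for each step of §2.2.

**Theorem A.1.** *Let $\sigma_b>0$ and let $\Sigma$ be an admissible $N\times N$ matrix.*

*(i) If $\phi\in\mathcal S_2$, then $\kappa(\Sigma)\le C^N$.*

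*(ii) If $\phi$ is $s$-regular and $N\le s+1$, then $\kappa(\Sigma)\le C_s$.*

**Theorem A.2.** *Fix $\mathcal X$.*

*(i) If $\phi\in\mathcal L^2$, then $\|K^l-K^l_\infty\|_{K^l_\infty}$ for $l\le L$ and $\|\hat\Gamma-\Gamma\|_\Gamma$ tend to $0$ in probability.*

*(ii) Let $\phi\in\mathcal L^4$, and let $\kappa\ge1$ bound $\kappa(\Sigma^l)$ for all $l<L$. For vectorization, let it bound $\kappa([\Sigma^l]_{\alpha,\alpha})$ for all $l<L$ and all $\alpha$ instead. Then $\hat\Gamma$ is $C^N\kappa^{4L}\varepsilon_n$-close to $\Gamma$.*

**Theorem A.3.**

*(i) If $\mathcal X$ is fixed and $\|\hat\Gamma-\Gamma\|_\Gamma\to0$ in probability, then $\mathrm{TV}(\mathcal X)\to0$.*

*(ii) If $\hat\Gamma$ is $\epsilon$-close to $\Gamma$, then $\mathrm{TV}(\mathcal X)\le Cm\epsilon$.*

*(iii) If $\hat\Gamma$ is $\epsilon$-close to $\Gamma$ for every $\mathcal X\in\mathbb B^m$, and $f$ and $f_\infty$ have continuous paths, then $D_m^{\rm ad}\le Cm\epsilon$.*

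We prove Theorems A.3, A.2 and A.1 in §A.4, §A.5 and §A.6. First we deduce the upper bounds from them.

The convergence in Theorem 3(i) follows from A.2(i) and A.3(i).

For Theorem 3(ii), the numerator and denominator in (1) are finite seminorms in $a$. They have the same null space, because $z$ and $2z$ have equivalent laws. So $\kappa(\Sigma)<\infty$ for every PSD matrix $\Sigma$, and A.2(ii) and A.3(ii) apply.

Theorems 1(i) and 2(i) follow from A.1, A.2(ii) and A.3(iii), once the paths are known to be continuous. If $s=0$, then $m=1$ and A.3(ii) suffices. In all other cases $\phi$ is $1$-regular, so $f$ is continuous. For centered jointly Gaussian $z,z'$ with an admissible covariance, Hölder's inequality gives

$$\|\phi(z)-\phi(z')\|_2\le\sup_{t\in[0,1]}\|\phi'(tz+(1-t)z')\|_4\,\|z-z'\|_4\le C\|z-z'\|_2.$$

By induction on the layer, $\mathbb E|f_\infty(x)-f_\infty(x')|^2\le C|x-x'|^2$ on $\mathbb B$. Kolmogorov's criterion then gives a continuous version of the Gaussian process $f_\infty$.

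### A.4 Proof of Theorem A.3

For a symmetric $r\times r$ matrix $\Delta$ with $\|\Delta\|\le\frac12$, let $p_\Delta$ be the density of $\mathcal N(0,I+\Delta)$. Let $p_*$ be the density of $\mathcal N(0,4I)$, and put $\dot p[\Delta](w)=\frac12(w^T\Delta w-\operatorname{tr}\Delta)\,p_0(w)$.

**Lemma A.4.** *Pointwise on $\mathbb R^r$,*

$$p_\Delta\le C^rp_*,\qquad|\dot p[\Delta]|\le C^r\|\Delta\|\,p_*,\qquad|p_\Delta-p_0-\dot p[\Delta]|\le C^r\|\Delta\|^2p_*.$$

*Proof.* For $t\in[0,1]$ and $j=1,2$, the $j$-th derivative of $\log p_{t\Delta}(w)$ in $t$ is bounded in absolute value by $C\|\Delta\|^j(r+|w|^2)$. Also $p_{t\Delta}(w)/p_*(w)\le2^{3r/2}e^{-|w|^2/3+|w|^2/8}$. The Gaussian factor absorbs the powers of $|w|$, and Taylor's formula in $t$ gives the claims. ∎

**Part (i).** Write $\Gamma=MM^T$, where $M$ is injective and has $r\le md_f$ columns. When $\|\hat\Gamma-\Gamma\|_\Gamma\le\frac12$ we have $\hat\Gamma=M(I+\Delta)M^T$ with $\|\Delta\|\le\frac12$. By Lemma A.4, the conditional law of $f(\mathcal X)$ is then within $C^r\|\Delta\|$ of $\mathcal N(0,\Gamma)$. Bounded convergence finishes the proof.

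**Part (ii).** Truncate $\mathcal E$. For $\|\Delta\|\le\frac12$ we have $\log\det(I+\Delta)\le\operatorname{tr}\Delta$ and $(I+\Delta)^{-1}\preceq I-\Delta+2\Delta^2$. Together with $e^t\ge1+t$, these give

$$\frac{p_\Delta(w)}{p_0(w)}\ge1+\tfrac12(w^T\Delta w-\operatorname{tr}\Delta)-\|\Delta\|^2|w|^2.$$

Multiply by $1_{\mathcal E}$, take expectations and use (2) with $5\epsilon$:

$$\mathbb E[1_{\mathcal E}\,p_\Delta(w)]\ge\big(1-10\epsilon(1+r+|w|^2)\big)\,p_0(w).$$

If $z=Mw$, then $|w|^2=z^T\Gamma^+z$, where $\Gamma^+$ is the pseudoinverse. Put $W_{\mathcal X}=f_\infty(\mathcal X)^T\Gamma^+f_\infty(\mathcal X)$. For every Borel set $E$ we obtain

$$\mathbb P(f_\infty(\mathcal X)\in E)-\mathbb P(f(\mathcal X)\in E)\le10\epsilon\,\mathbb E\big[1_{\{f_\infty(\mathcal X)\in E\}}(1+md_f+W_{\mathcal X})\big].\tag{3}$$

Since $\mathbb EW_{\mathcal X}=r$, part (ii) follows.

**Part (iii).** First consider a design whose maps take finitely many values. The space of transcripts splits into finitely many Borel sets $E_{\mathcal X}$, where $E_{\mathcal X}$ consists of the transcripts that make the design query $\mathcal X$. The transcript of a function $h$ lies in $E\cap E_{\mathcal X}$ if and only if $h(\mathcal X)\in E\cap E_{\mathcal X}$. Apply (3) to $E\cap E_{\mathcal X}$ and sum over $\mathcal X$. The distance between the transcripts is then at most

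$$10\epsilon\,(1+md_f+\mathbb EW_{\mathbf X}),$$

where $\mathbf X$ is the random list of queries made on $f_\infty$.

For fixed $\mathcal X$, let $\xi_j=f_\infty(x_j)-\mathbb E[f_\infty(x_j)\mid f_\infty(x_1),\dots,f_\infty(x_{j-1})]$, and let $V_j$ be its covariance. Passing to $(\xi_j)_j$ is an invertible linear change of variables that makes the covariance block diagonal. Hence $W_{\mathcal X}=\sum_j\xi_j^TV_j^+\xi_j$.

The $j$-th term involves only $x_1,\dots,x_j$ and has mean at most $d_f$. The event that $\mathbf X$ begins with $x_1,\dots,x_j$ is determined by $f_\infty(x_1),\dots,f_\infty(x_{j-1})$, so it is independent of $\xi_j$. Summing over these initial segments and over $j$ gives $\mathbb EW_{\mathbf X}\le md_f$.

Now take any design. It suffices to bound the difference between the two expectations of a continuous $[0,1]$-valued function of the transcript.

Suppose that $\pi_{j+1},\dots,\pi_m$ are continuous. By Lusin's theorem and the convexity of $\mathbb B$, the map $\pi_j$ is a limit of continuous $\mathbb B$-valued maps, almost everywhere for both laws of the first $j-1$ answers. Since the paths are continuous, the corresponding transcripts converge almost surely in both models. Applying this for $j=m,m-1,\dots,2$ makes every map continuous, with an arbitrarily small change in the two expectations.

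Finally, round the continuous maps to finer and finer finite nets of $\mathbb B$. The transcripts again converge almost surely, so the bound for finitely-valued designs passes to the limit. ∎

### A.5 Proof of Theorem A.2

Consider a map $\Lambda(K_1,\dots,K_J)=S+\sum_jB_jK_jB_j^T$, where $S$ is PSD. The definition of the relative norm gives

$$\Big\|\sum_jB_jD_jB_j^T\Big\|_{\Lambda(K_1,\dots,K_J)}\le\max_j\|D_j\|_{K_j}.\tag{4}$$

**Lemma A.5.** *If each $\hat K_j$ is $\epsilon$-close to $K_j$, then $\Lambda(\hat K_1,\dots,\hat K_J)$ is $2J\epsilon$-close to $\Lambda(K_1,\dots,K_J)$. No independence is required.*

*Proof.* Use the intersection $\mathcal E$ of the given events $\mathcal E_j$. The union bound and (4) give the first two conditions in (2) with $J\epsilon$. By the Cauchy–Schwarz inequality on $\mathcal E_j\setminus\mathcal E$,

$$\big\|\mathbb E[1_{\mathcal E}(\hat K_j-K_j)]\big\|_{K_j}\le\epsilon+\sqrt{J\epsilon\cdot\epsilon}\le2J\epsilon.$$

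Applying (4) once more gives the third condition. ∎

**Lemma A.6.** *Let $\hat\Sigma$ be an $N\times N$ random PSD matrix, measurable for a $\sigma$-field $\mathcal F$, and let $\Sigma$ be deterministic. Given $\mathcal F$, let $z_1,\dots,z_n$ be i.i.d. $\mathcal N(0,\hat\Sigma)$. Put $\hat K=\frac1n\sum_i\phi(z_i)\phi(z_i)^T$ and $K=\mathcal C(\Sigma)$.*

*(i) Let $\phi\in\mathcal L^2$ and fix $\Sigma$. If $n\to\infty$ and $\|\hat\Sigma-\Sigma\|_\Sigma\to0$ in probability, then $\|\hat K-K\|_K\to0$ in probability.*

*(ii) Let $\phi\in\mathcal L^4$ and $\kappa\ge\max\{1,\kappa(\Sigma)\}$. If $\hat\Sigma$ is $\epsilon$-close to $\Sigma$ with an event in $\mathcal F$, then $\hat K$ is $C^N\kappa^4(\epsilon+1/n)$-close to $K$ with an event in $\mathcal F$.*

*Proof.* In (i), let $\mathcal E=\{\|\hat\Sigma-\Sigma\|_\Sigma\le\frac12\}$. In (ii), let $\mathcal E$ be the truncated event. Write $\Sigma=MM^T$ with $M$ injective. On $\mathcal E$ we have $\hat\Sigma=M(I+\Delta)M^T$ and $z_i=Mw_i$, where the $w_i$ are conditionally i.i.d. with density $p_\Delta$.

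If $a\in\ker K$, then $a^T\phi(Mw)=0$ for Lebesgue-a.e. $w$. So $\hat K$ vanishes on $\ker K$ almost surely on $\mathcal E$. Choose $\operatorname{rank}K$ vectors $a_j$ with $a_j^TKa_k=\delta_{jk}$. On $\mathcal E$, the quantity $\|\hat K-K\|_K$ is the operator norm of the matrix with entries $a_j^T(\hat K-K)a_k$. It is therefore at most $N$ times the largest entry in absolute value. The same holds for $\mathbb E[1_{\mathcal E}(\hat K-K)]$.

Fix $j,k$ and let $h(w)=\big(a_j^T\phi(Mw)\big)\big(a_k^T\phi(Mw)\big)$. The corresponding entry equals

$$\int h\,\dot p[\Delta]+\int h\,\big(p_\Delta-p_0-\dot p[\Delta]\big)+\Big(\frac1n\sum_ih(w_i)-\int h\,p_\Delta\Big).\tag{5}$$

In case (i), $\int|h|\,p_*<\infty$. Given $\eta>0$, write $h=h_1+h_2$ with $h_1$ bounded and $\int|h_2|\,p_*\le\eta$. By Lemma A.4, the conditional mean of the absolute value of (5) on $\mathcal E$ is at most

$$C^N\big(\sup|h_1|\,(\|\Delta\|+n^{-1/2})+\eta\big).$$

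Since $\eta$ is arbitrary, (i) follows.

In case (ii), definition (1) and the Cauchy–Schwarz inequality give $\int h^2p_*\le\kappa^4$. Lemma A.4 then bounds the three terms of (5) as follows.

- The first is a deterministic linear function of $\Delta$, of norm at most $C^N\kappa^2$.
- The second is at most $C^N\kappa^2\|\Delta\|^2$ in absolute value.
- The third is conditionally centered, with conditional variance at most $C^N\kappa^4/n$.

Multiply (5) by $1_{\mathcal E}$ and use (2). The mean is at most $C^N\kappa^2\epsilon$ in absolute value, and the second moment is at most $C^N\kappa^4(\epsilon+1/n)$. ∎

*Proof of Theorem A.2.* The maps $\mathcal A$ and $K\mapsto\mathcal R(K)\otimes I$ have the form $\Lambda(K,\dots,K)$, with $J$ independent of $m$. Part (i) follows by induction from $K^0=K^0_\infty$, inequality (4) and Lemma A.6(i).

For part (ii), Lemmas A.5 and A.6(ii) show that $K^l$ is $\epsilon_l$-close to $K^l_\infty$, where

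$$\epsilon_0=0,\qquad\epsilon_{l+1}=C^N\kappa^4\big(\epsilon_l+1/n^{l+1}\big).$$

The event for $K^l$ depends only on parameters of layers with index less than $l$, as the next application of Lemma A.6 requires. A last application of Lemma A.5 handles the readout.

For vectorization, each diagonal block of $\mathcal A(K)$ is a map of the form $\Lambda$ of the diagonal blocks of $K$, and so is $\mathcal R(K)\otimes I$. We run the same induction on these $m\times m$ blocks. ∎

### A.6 Proof of Theorem A.1

Since $\Sigma$ is admissible, we may write $z_j=b+u_j$. Here $b\sim\mathcal N(0,\sigma_b^2)$, and $u=u(g)$ is a linear function of an independent vector $g\sim\mathcal N(0,I_N)$ with $|u_j|\le\sqrt Q\,|g|$. Fix $a\in\mathbb R^N$ and define

$$F_g(t)=\sum_{j=1}^Na_j\phi(t+u_j),\qquad F=F_g(b),\qquad T=T(g)=\sqrt N+\sqrt Q\,|g|,$$

$$P_k=P_k(g)=\sum_{j=1}^Na_ju_j^k,\qquad\mu=\max_{0\le k<N}\frac{\|P_k\|_2}{\sqrt{k!}}.$$

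We must bound $\|F_{2g}(2b)\|_4$ in terms of $\|F\|_2$.

At the nodes $u_1,\dots,u_N$, a function $h$ agrees with its Newton polynomial $\sum_{j<N}h[u_1,\dots,u_{j+1}]\prod_{i\le j}(t-u_i)$. Expanding the products and using $|u_i|\le T$ gives

$$\Big|\sum_ja_jh(u_j)\Big|\le\sum_{j=0}^{N-1}\big|h[u_1,\dots,u_{j+1}]\big|\sum_{k=0}^j\binom jkT^{j-k}|P_k|.\tag{6}$$

Split $b=b'+b''$ into independent Gaussians of equal variance, and let $\Phi(t)=\mathbb E\,\phi(t+b'')$. In both parts of the theorem $\phi$ is exponentially bounded, so $\Phi$ is entire.

**Lemma A.7.** *Suppose that $0<\lambda\le1$ and $\|\Phi^{(k)}(b')\|_2\ge\lambda\sqrt{k!}$ for all $k<N$. Then $\mu\le C^N\lambda^{-1/\vartheta}\|F\|_2$.*

*Proof.* Let $k\ge N$. Applying (6) and (F5) to $h(t)=t^k$ gives $|P_k|\le3^k\sum_{j<N}T^{k-j}|P_j|$. The moments of $|g|$ give $\|T^{k-j}\|_4\le(Ck)^{(k-j)/2}$, and (F1) gives $\|P_j\|_4\le(3k)^{j/2}\mu$. Hence

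$$\|P_k\|_2\le C^k\sqrt{k!}\,\mu.$$

For $k<N$ this holds by the definition of $\mu$.

Let $\sigma^2=\sigma_b^2/2$, and let $\mathrm{He}_k$ be the Hermite polynomial, whose Gaussian $L^2$ norm is $\sqrt{k!}$. Then $\Phi^{(k)}(t)=\sigma^{-k}\mathbb E[\phi(t+b'')\mathrm{He}_k(b''/\sigma)]$. By the Cauchy–Schwarz inequality, $\|\Phi^{(k)}(b')\|_2\le C^{k+1}\sqrt{k!}$.

Now consider

$$H(\tau)=\sum_ja_j\Phi(b'+\tau u_j)=\sum_{k\ge0}\tau^kH_k,\qquad H_k=\frac{\Phi^{(k)}(b')P_k}{k!}.$$

Since $b'$ and $g$ are independent, $\|H_k\|_2\le C^{k+1}\mu$ for all $k$, and $\|H_k\|_2\ge\lambda\mu$ for some $k<N$. So for a constant $\tau_0\in(0,1]$, the $L^2$-valued function $H$ is holomorphic near $\{|\tau|\le\tau_0\}$ and has norm at most $C\mu$ on that disc.

For $\tau\in(0,1]$, the density of $\tau g$ is at most $\tau^{-N}$ times that of $g$. Moreover $H(1)=\mathbb E[F\mid g,b']$. Therefore $\|H(\tau)\|_2\le\tau^{-N/2}\|F\|_2$. Cauchy's estimate on $\{|\tau|=\tau_0/4\}$ and (F3) give

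$$\lambda\mu\le(4/\tau_0)^N(C\mu)^{1-\vartheta}\big(C^N\|F\|_2\big)^\vartheta.$$

Rearranging proves the lemma. ∎

*Proof of Theorem A.1(ii).* Here constants may depend on $s$. If $\phi$ is a.e. a polynomial, the claim follows from the equivalence of norms on polynomials of bounded degree in $(g,b)$.

Otherwise $\Phi$ is not a polynomial. Indeed, Gaussian convolution is injective on exponentially bounded functions and maps the polynomials onto themselves. No derivative of $\Phi$ vanishes identically, so Lemma A.7 gives $\mu\le C\|F\|_2$.

Merge the terms whose $u_j$ coincide almost surely. The remaining nodes are almost surely distinct, and the $P_k$ are unchanged. Apply (6) at $2g$ to $h=\phi(2b+\cdot)$. Every convex combination of the variables $2b+2u_i$ is a centered Gaussian with variance in $[4\sigma_b^2,4Q]$. By (F5) and Minkowski's inequality, the divided differences of order $j\le N-1\le s$ have bounded $L^8$ norms. The powers of $T(2g)$ have bounded $L^{16}$ norms, and $\|P_k(2g)\|_{16}\le C\mu$ by (F1). Hölder's inequality gives $\|F_{2g}(2b)\|_4\le C\mu\le C\|F\|_2$. ∎

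For part (i) we need two-sided bounds on derivatives. For real $t$, the disc with center $t$ and radius $\frac\delta2(1+|t|)$ lies in $\Omega$. So (S1) and Cauchy's estimate give

$$|\phi^{(k)}(t)|\le C^{k+1}k!\,(1+|t|)^{1-k}\qquad(k\ge0,\ t\in\mathbb R).\tag{7}$$

**Lemma A.8.** *If $\phi\in\mathcal S_p$ and $X$ is a nondegenerate centered Gaussian variable, then $\|\phi^{(k)}(X)\|_2\ge c^{k+1}(k!)^{1/p}$ for all $k\ge0$. If $\phi\in\mathcal S_2$, then $\Phi\in\mathcal S_2$.*

*Proof.* Let $k$ be large. Plancherel's theorem and (S2) on the interval $[k^{1/p},k^{1/p}+1]$ give

$$\int_{\mathbb R}|\phi^{(k)}|^2\ge c^k(k!)^{2/p}.$$

By (7) and $k!\le k^k$, the region $|t|>Mk^{1-1/p}$ contributes at most $C^kM^{3-2k}(k!)^{2/p}$ to this integral. For a large constant $M$, that is less than half of the lower bound. On the remaining region $|t|\le M\sqrt k$, so the density of $X$ is at least $c^k$ there. This proves the first claim for large $k$. The finitely many other $k$ are covered by decreasing $c$, since (S2) excludes polynomials.

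Convolution multiplies $\widehat{\phi''}$ by $e^{-\sigma_b^2\xi^2/4}$, so $\Phi$ satisfies (S2) with $p=2$. For (S1), let $\zeta=x+\mathrm iy\in\Omega$ and write

$$\Phi'(\zeta)=c\int\phi'(t)\,e^{-(\zeta-t)^2/\sigma_b^2}\,dt.$$

Move the contour to $\gamma(t)=t+\mathrm iy(1+|t|)/(1+|x|)$. This curve lies in $\Omega$, passes through $\zeta$ and has slope at most $\frac12$. The decay of the Gaussian factor justifies the deformation. On the new contour $\operatorname{Re}\big[(\zeta-\gamma(t))^2\big]\ge\frac34(x-t)^2$, so $|\Phi'(\zeta)|\le C$. ∎

*Proof of Theorem A.1(i).* Lemma A.8 allows $\lambda=c^N$ in Lemma A.7, so $\mu\le C^N\|F\|_2$. Define

$$A(g)=\|F_g''\|_{L^2(\mathbb R)},\qquad B(g)=\sum_{k<N}\frac{|P_k(g)|}{\sqrt{k!}}.$$

By (F1) and the homogeneity of $P_k$,

$$\|B(g)\|_2+\|B(2g)\|_8\le C^N\mu\le C^N\|F\|_2.\tag{8}$$

By Plancherel's theorem,

$$A(g)^2=\frac1{2\pi}\int|\widehat{\phi''}(\xi)|^2\,|S(\xi,g)|^2\,d\xi,\qquad S(\xi,g)=\sum_ja_je^{\mathrm i\xi u_j(g)}.\tag{9}$$

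In particular $A$ is a bounded function of $g$. We write $\|A\|_2$ for $\|A(g)\|_2$.

**Step 1: large values of the bias.** Let $|t|\ge2T$ and $r\in\{0,1,2\}$, and apply (6) to $h=\phi^{(r)}(t+\cdot)$. For $|u|\le T$ we have $|t|/2\le1+|t+u|\le2|t|$. By (7) and (F5), the divided difference of order $j$ is at most $C^{j+1}|t|^{1-r}T^{-j}$ in absolute value. Since $T^k\ge\sqrt{k!}$ for $k<N$, we get

$$|F_g^{(r)}(t)|\le C^N|t|^{1-r}B(g)\qquad(|t|\ge2T).\tag{10}$$

Taylor's formula at the point $2T$, with the Cauchy–Schwarz inequality for the remainder, now gives

$$|F_g(t)|\le C^N(T+|t|)^2\big(A(g)+B(g)\big)\qquad(t\in\mathbb R).\tag{11}$$

**Step 2: high frequencies.** By (S2), there is a fixed unit interval $J$ on which $|\widehat{\phi''}|\ge c$ a.e. So $\int_J|S(\xi,g)|^2d\xi\le CA(g)^2$. By (F2),

$$|S(\xi,g)|^2\le(C|\xi|)^{2N}A(g)^2\qquad(|\xi|\ge1).$$

Split the Fourier integral for $F_g'''$ at $|\xi|=N^2$. Beyond that point $|\xi|^{2N+2}\le N^{-4N}|\xi|^{4N+2}$. Thus

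$$\|F_g'''\|^2_{L^2(\mathbb R)}\le N^4A(g)^2+C^NN^{-4N}\|\phi^{(2N+3)}\|^2_{L^2(\mathbb R)}A(g)^2\le C^NA(g)^2,$$

where the last inequality uses (7).

Let $I=[-2T,2T]$. By (10), $\|F_g''\|_{L^2(\mathbb R\setminus I)}\le C^NB(g)$. On $I$, apply (F4) with $\eta=c^N$, taking $c$ so small that the third-derivative term is at most $A(g)/2$. After absorbing that term,

$$A(g)\le C^N\big(\|F_g\|_{L^2(I)}+B(g)\big).\tag{12}$$

**Step 3: large values of $g$.** Fix $\xi\in\mathbb R$ and $x,g\in\mathbb R^N$. The function $\tau\mapsto S(\xi,\tau x+(1-\tau)g)$ is an exponential sum with $N$ terms and real frequencies. By (F2),

$$|S(\xi,x)|^2\le C^N\int_0^{1/100}|S(\xi,\tau x+(1-\tau)g)|^2\,d\tau.$$

The density of $\mathcal N(\tau x,(1-\tau)^2I)$ with respect to $\mathcal N(0,I)$ is at most

$$(1-\tau)^{-N}\exp\Big(\frac{\tau|x|^2}{2(2-\tau)}\Big)\le C^Ne^{|x|^2/200}\qquad(0\le\tau\le1/100).$$

Take the expectation over $g$ and integrate in $\xi$ as in (9). This gives

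$$A(x)^2\le C^Ne^{|x|^2/200}\|A\|_2^2\qquad(x\in\mathbb R^N).\tag{13}$$

Since $\mathbb E\,e^{|g|^2/4}=2^{N/2}$, inequality (13) has two consequences:

$$\|A(2g)\|_8\le C^N\|A\|_2,\qquad\mathbb E\big[A(g)^2\,1_{\{|g|>M\sqrt N\}}\big]\le C^Ne^{-M^2N/5}\|A\|_2^2.\tag{14}$$

Fix a constant $M$ for which the last bound is at most $\frac12\|A\|_2^2$.

**Step 4: conclusion.** When $|g|\le M\sqrt N$ we have $T\le C\sqrt N$, so the density of $b$ is at least $c^N$ on $I$. By (12) and (8),

$$\|A\|_2^2\le2\,\mathbb E\big[A(g)^2\,1_{\{|g|\le M\sqrt N\}}\big]\le C^N\|F\|_2^2.$$

Finally, (11), Hölder's inequality, (8) and (14) give

$$\|F_{2g}(2b)\|_4\le C^N\big\|(T(2g)+2|b|)^2\big\|_8\big(\|A(2g)\|_8+\|B(2g)\|_8\big)\le C^N\|F\|_2.\qquad∎$$

### A.7 Lower bounds

We use spatially constant images and one output coordinate, still denoted by $f$. On such images all pixels of a channel agree. Summing the weights over the filter, or over the pixels in the readout, turns each of the three architectures into a fully connected network with weight variances $\sigma_\omega^2/n^l$. We therefore drop pixel indices, so that $\Sigma^l=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_\omega^2K^l_\infty$.

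#### A.7.1 Proof of the remaining parts of Theorem 3

Take one constant image and put $n=n^L$. Given the hidden layers, $f$ is centered Gaussian with variance

$$V=\sigma_b^2+\frac{\sigma_\omega^2}n\sum_{i=1}^n\phi(z_i)^2.$$

Given the earlier layers, the $z_i=z_i^{L-1}$ are i.i.d. $\mathcal N(0,\hat q)$. For $L=1$ the variance $\hat q$ is deterministic, and scaling the image makes it as large as we wish. A moment of $\phi$ that is infinite at one Gaussian variance is infinite at every larger variance.

If $\phi\notin\mathcal L^2$ and $L=1$, choose $\hat q$ with $\mathbb E\phi(z_1)^2=\infty$. Then $V\to\infty$ by the law of large numbers, so $f$ is not tight. This completes (i).

Now let $\phi\in\mathcal L^2$, and suppose that $q=\Sigma^{L-1}>0$. By Theorem A.2(i), $\hat q\to q$ in probability. The function $\chi(t)=\mathbb E\cos(tf)=\mathbb Ee^{-t^2V/2}$ satisfies $\chi(\sqrt2)-\chi(1)^2=\operatorname{Var}(e^{-V/2})$. The left side vanishes for a centered Gaussian variable. Hence

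$$\operatorname{Var}(e^{-V/2})\le6\,\mathrm{TV}(x).$$

Condition on $\hat q\in[q/2,2q]$, and let $Y=\exp(-\sigma_\omega^2\phi(z_1)^2/2n)$. The conditional variance of $e^{-V/2}$ is

$$e^{-\sigma_b^2}\big((\mathbb EY^2)^n-(\mathbb EY)^{2n}\big)\ge e^{-\sigma_b^2}\,n\,(\mathbb EY)^{2n}\operatorname{Var}Y\ge c_q\,n\operatorname{Var}Y.$$

The last step uses Jensen's inequality. The density of $\mathcal N(0,\hat q)$ is at least half that of $\mathcal N(0,q/2)$. Write $\operatorname{Var}Y=\frac12\mathbb E(Y-Y')^2$ with an independent copy $Y'$, use this comparison of densities, and apply Fatou's lemma. We obtain

$$\liminf n\,\mathrm{TV}(x)\ge c_q\operatorname{Var}_{z\sim\mathcal N(0,q/2)}\big(\phi(z)^2\big).$$

The right side is positive unless $\phi^2$ is a.e. constant, which proves (iii). It is infinite if $\phi\notin\mathcal L^4$ and $q$ is large, which completes (ii). ∎

#### A.7.2 The deep kernel dominates the first-layer kernel

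From now on $\sigma_b>0$ and $n^0\ge2$. For $\zeta\in\mathbb C$, let $x(\zeta)$ be the constant image whose first two channels are $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ and whose other channels vanish. A first-layer activation is then

$$Y(\zeta)=\phi(b+w\zeta+\bar w\bar\zeta),$$

where $w$ is a rotation-invariant complex Gaussian variable independent of $b$.

**Lemma A.9.** *Let $\phi\in\mathcal L^2$ not be a.e. constant. On every finite set of images $x(\zeta)\in\mathbb B$ with a common value of $|\zeta|$, we have $\Sigma^L\succeq cK^1_\infty$. The constant $c$ does not depend on the set.*

*Proof.* Each $\Sigma^l$ has a constant diagonal $q\in[\sigma_b^2,Q]$. Let $h_j(q)$ be the normalized Hermite coefficients of $\phi(\sqrt q\,\cdot)$. Mehler's formula, used for these kernels by Daniely et al. (2016), gives

$$K^{l+1}_\infty=\sum_{j\ge0}h_j(q)^2q^{-j}(\Sigma^l)^{\circ j},$$

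where $\circ$ denotes entrywise powers. Since $\Sigma^l\succeq\sigma_b^2\mathbf 1\mathbf 1^T$, Schur's product theorem gives $(\Sigma^l)^{\circ j}\succeq\sigma_b^{2j-2}\Sigma^l$ for $j\ge1$. Thus $K^{l+1}_\infty\succeq c(q)\Sigma^l$, where $c(q)=\sum_{j\ge1}h_j(q)^2q^{-j}\sigma_b^{2j-2}$. This function is positive and lower semicontinuous, so it has a positive minimum on $[\sigma_b^2,Q]$. Iterate, using $\Sigma^l\succeq\sigma_\omega^2K^l_\infty$. ∎

#### A.7.3 Proof of Theorem 2(ii)

Restrict to a circle $\zeta=\rho e^{\mathrm i\theta}$ with $\rho>0$ whose images lie in $\mathbb B$. Let $\nabla_\eta$ be the forward difference in $\theta$ of order $s+1$ and step $\eta$, taken at $\theta=0$ and divided by $\eta^{s+1}$. It uses $s+2$ inputs.

Because of the biases, every pre-activation at $\theta=0$ has a density. Almost surely none of them lies in the exceptional set of $\phi$. Then $f$ is $C^{s+1}$ near $\theta=0$, and $\nabla_\eta f$ has a finite limit as $\eta\to0$.

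The process $\theta\mapsto Y(\rho e^{\mathrm i\theta})$ is stationary. Let $\hat Y_j$ be its Fourier coefficients. By Parseval's identity and Fatou's lemma,

$$\liminf_{\eta\to0}\mathbb E(\nabla_\eta Y)^2=\liminf_{\eta\to0}\mathbb E\sum_j|\hat Y_j|^2\Big|\frac{e^{\mathrm ij\eta}-1}{\eta}\Big|^{2s+2}\ge\mathbb E\sum_jj^{2s+2}|\hat Y_j|^2.$$

There is a point $t_0$ in no neighborhood of which $\phi$ agrees a.e. with a $C^s$ function. With positive probability $|t_0-b|<2\rho|w|$. On that event the pre-activation crosses $t_0$ with nonzero speed, so $Y$ does not agree a.e. with a $C^s$ function of $\theta$. The last series then diverges, by the Sobolev embedding on the circle.

By Lemma A.9, the Gaussian variable $\nabla_\eta f_\infty$ has variance tending to infinity, while $\nabla_\eta f$ is tight. Their total variation distance tends to $1$. ∎

#### A.7.4 Proof of Theorem 1(ii)

Let $k=\lceil C_1\log n\rceil$, with $C_1$ to be chosen. Since $D_m$ is nondecreasing in $m$, it suffices to treat $m=2k+1$. For a function $h$ of $\zeta$, set

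$$J_\eta h=\frac{\eta^{-k}}m\sum_{j=0}^{m-1}e^{-2\pi\mathrm ijk/m}\,h\big(\eta e^{2\pi\mathrm ij/m}\big).$$

Among the monomials in $\zeta,\bar\zeta$ of degree at most $k$, only $\zeta^k$ survives this average. So for real analytic $h$, the limit $J_0h$ as $\eta\to0$ is the coefficient of $\zeta^k$ in the Taylor series of $h$.

Put $\rho_k=\|\phi^{(k)}(b)\|_2/k!$, which is positive. We have $J_0Y=\phi^{(k)}(b)w^k/k!$ and $\mathbb E|w|^{2k}=k!\,(\mathbb E|w|^2)^k$. Lemma A.9 and Fatou's lemma give

$$\liminf_{\eta\to0}\mathbb E|J_\eta f_\infty|^2\ge c^k\,k!\,\rho_k^2.\tag{15}$$

We claim that, with probability tending to $1$,

$$|J_0f|^2\le(C\log n)^k\rho_k^2,\tag{16}$$

where $C$ does not depend on $C_1$.

The claim implies the theorem. For large $C_1$ we have $(C\log n)^k/(c^kk!)\to0$. The real or the imaginary part of $J_\eta f_\infty$ is a Gaussian variable carrying at least half of the variance in (15). Choose $\eta=\eta(n)$ small enough. The event $\{|J_\eta h|^2\le2(C\log n)^k\rho_k^2\}$ then has probability tending to $1$ for $h=f$ and to $0$ for $h=f_\infty$.

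**Proof of (16) for $L=1$.** Here $J_0f=\sum_i\omega_i\phi^{(k)}(b_i)w_i^k/k!$ with $\omega_i\sim\mathcal N(0,\sigma_\omega^2/n)$. The event $\{\max_i|w_i|^2\le C\log n\}$ has probability tending to $1$. The second moment of $J_0f$ on this event is at most $\sigma_\omega^2(C\log n)^k\rho_k^2$. Markov's inequality gives (16) with $2C$ in place of $C$.

**Proof of (16) for $\phi\in\mathcal S_1$.** By Lemma A.8, $\rho_k\ge c^{k+1}$. It is therefore enough to show that $|J_0f|^2\le(C\log n)^k$.

Set $\bar\zeta=0$ in the Taylor series of every unit. This produces holomorphic germs $\tilde z^l_i$, $\tilde y^l_i$ and $\tilde f$ that obey the network recursion, starting from $\tilde z^0_i=b_i+w_i\zeta$. The number $J_0f$ is the $k$-th coefficient of $\tilde f$.

For $h=\sum_jh_j\zeta^j$, let $[h]_r^2=\sum_{j\ge1}|h_j|^2r^{2j}$. By the Cauchy–Schwarz inequality, $|h(\zeta)-h(0)|\le[h]_r$ for $|\zeta|\le r/2$. If $h(0)$ is real and $[h]_r<\delta$, then $h$ maps this disc into the disc of radius $\delta$ about $h(0)$, which lies in $\Omega$. By (S1) and Parseval's identity,

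$$[\phi\circ h]_{r/2}\le\sup_\Omega|\phi'|\cdot[h]_r.\tag{17}$$

A centered Gaussian vector $Z$ in a Hilbert space with $\mathbb E\|Z\|^2=\nu>0$ satisfies $\operatorname{Var}\|Z\|^2\le2\nu^2$ and $\mathbb Ee^{\|Z\|^2/4\nu}\le\sqrt2$. To see this, write $\|Z\|^2/\nu$ as a convex combination of independent $\chi^2_1$ variables. So for $n$ independent copies, with probability at least $1-4/n$,

$$\frac1n\sum_i\|Z_i\|^2\le2\nu,\qquad\max_i\|Z_i\|^2\le8\nu\log n.\tag{18}$$

Let $r_l=2^{-l}r_0$ with $r_0=c_0/\sqrt{\log n}$. Given the earlier layers, the functions $\tilde z^l_i-\tilde z^l_i(0)$ are i.i.d. centered Gaussian vectors. Let $\nu_l$ be their conditional second moment in the norm $[\cdot]_{r_l}$. Then $\nu_0=r_0^2\,\mathbb E|w|^2$. If $8\nu_l\log n<\delta^2$, then (17) and (18) show that, with conditional probability at least $1-4/n$,

$$\nu_{l+1}=\frac{\sigma_\omega^2}n\sum_i[\tilde y_i^{l+1}]^2_{r_{l+1}}\le C\nu_l.$$

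For a small enough constant $c_0$, the condition $8\nu_l\log n<\delta^2$ persists through all $L$ layers. Hence $\nu_L\le C/\log n$ with probability at least $1-4L/n$. By Markov's inequality, $[\tilde f]_{r_L}\le1$ with probability tending to $1$. On that event $|J_0f|^2\le r_L^{-2k}\le(C\log n)^k$. ∎
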